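\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\Vt}{\widetilde{V}}
\newcommand{\nt}{\widetilde{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{One Forest Preconditions Every Face:\\ Box-Preserving Preconditioners for Stieltjes Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A preconditioner for a box-constrained quadratic program usually either destroys the box or has to be rebuilt for each free set.
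We show that both can be avoided when the Hessian $A\in\R^{n\times n}$ is a Stieltjes matrix, such as the grounded Laplacian of an arbitrary connected weighted graph.
Let $K=\lceil\log_2(2n\kappa(A))\rceil$ and $1/n\le\eps\le1$.
After at most $\eps n$ extra copies of the unknowns are added, there is a single weighted forest that, combined with averaging of the copies, preconditions every principal submatrix of $A$ with condition number $O(K^7/\eps)$.
The box remains a box, and for $\eps=1$ the constrained problem is solved with $O(K^{7/2})$ Hessian multiplications per digit of accuracy, however the active set changes.
The five-point Laplacian shows that the factor $1/\eps$ is necessary for $\eps\ge n^{-1/2}$, and that without copies no forest does better than order $\sqrt n$.
If $A$ is also diagonally dominant, a forest with the bound $K^{O(1)}/\eps$ can be found by a randomized algorithm with $K^{O(1)}$ operations per nonzero entry.

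\section{Introduction}
We consider the quadratic programming (QP) problem
\begin{equation}
\label{eq:qp}
\widehat x=\argmin_{x\in\Omega} f(x),\qquad f(x)=\tfrac12x^TAx-x^Tb,\qquad \Omega=\{x\in\R^n\mid l\le x\le u\}\neq\emptyset,
\end{equation}
where the Hessian $A$ is symmetric positive definite (SPD) and the bounds may be infinite.
Our interest is in \emph{Stieltjes matrices}, which are SPD matrices with nonpositive off-diagonal entries, and in matrices spectrally equivalent to them.
They arise in obstacle, lubrication and contact problems, and in diffusion and learning on graphs.

The convergence bounds of MPGP-type methods for \eqref{eq:qp} depend on the condition number $\kappa(A)$ \cite{Dostal}.
Kru\v z\'ik and Hor\'ak \cite{KH} discuss three ways of preconditioning these methods, and each has a drawback.
A nondiagonal change of variables in general turns $\Omega$ into a polyhedron that is not a box.
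Preconditioning in face \cite{OLeary} needs a new or updated preconditioner of $A_{\F\F}$ for each free set $\F$.
Approximate preconditioning in face restricts one fixed preconditioner to $\F$.
Even when that preconditioner is $A^{-1}$, the condition number can reach $(\kappa(A)+1)^2/(4\kappa(A))$, and this happens for a Stieltjes matrix \cite{KH}.
The last two approaches also leave the search for the active set unpreconditioned, and in many of the experiments of \cite{KH} the expansion steps dominate the cost.

We ask for a preconditioner that is computed once, is effective on all $2^n$ free sets, and admits a cheap projection onto the box.
We prove that every Stieltjes matrix has one, provided that a small fraction of the unknowns may be duplicated.
The graph of the preconditioner is a forest, and the condition number is polylogarithmic in $n\kappa(A)$.
No mesh, geometry or sparsity is assumed.
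The result can be read as a spectral counterpart of R\"acke's theorem \cite{Racke} that one tree approximates all the cuts of a graph.
To our knowledge it is new for unconstrained linear systems too, where the known bounds for tree preconditioners are polynomial in $n$.

Section~\ref{sec:lift} defines the preconditioner and states the main theorem.
Section~\ref{sec:use} applies it to the faces and to \eqref{eq:qp}.
Section~\ref{sec:soft} constructs one level of a hierarchy.
Section~\ref{sec:tree} assembles the levels into a forest, bounds the cost of doing so, and proves the lower bound.
Earlier work is discussed in Section~\ref{sec:related}.

\section{Tree Liftings}
\label{sec:lift}
Let $V=\{1,\dots,n\}$ with $n\ge2$.
We write $\preceq$ for the semidefinite order, $\le$ for the entrywise order, and $\|v\|_B^2=v^TBv$.
The constants in $O(\cdot)$ are absolute, and costs are counted in exact arithmetic operations.

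Let $\Vt$ be a set of $\nt$ \emph{copies}, where $q\in\Vt$ is a copy of the unknown $\pi(q)\in V$.
Give the copies weights $\theta_q>0$ that sum to one over the copies of each unknown.
The copying and averaging operators are
\begin{equation*}
(Tv)_q=v_{\pi(q)},\qquad (Rz)_i=\sum_{\pi(q)=i}\theta_qz_q .
\end{equation*}
We have $RT=I$, and the box $\widetilde\Omega=\{z\mid Tl\le z\le Tu\}$ satisfies $T\Omega\subseteq\widetilde\Omega$ and $R\widetilde\Omega=\Omega$.

\begin{definition}[Tree lifting]
A \emph{lifting} of $A$ with constant $\rho$ consists of such copies and weights and an SPD matrix $\At\in\R^{\nt\times\nt}$ with
\begin{equation}
\label{eq:lift}
R^TAR\preceq\At\qquad\text{and}\qquad T^T\At T\preceq\rho A .
\end{equation}
It is a \emph{tree lifting} if there is an SPD matrix $H$, indexed by the copies and by some auxiliary vertices, whose graph is a forest and for which
\begin{equation*}
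z^T\At z=\min\{y^THy\mid y=z\text{ on }\Vt\}.
\end{equation*}
A tree lifting is \emph{reduced} if $H$ is a Stieltjes matrix of order at most $2\nt$ and each copy has at most one neighbour in the forest.
\end{definition}

Thus $\At$ is a Schur complement of $H$. It is never formed.

\begin{theorem}[Tree lifting of Stieltjes matrices]
\label{theo:main}
Let $A\in\R^{n\times n}$ be a Stieltjes matrix, let $K\ge\log_2(2n\kappa(A))$ be an integer, and let $1/n\le\eps\le K$.
Then $A$ has a reduced tree lifting with
\begin{equation*}
\nt\le(1+\eps)n\qquad\text{and}\qquad\rho=O(K^7/\eps),
\end{equation*}
in which no unknown has more than $3K$ copies.
\end{theorem}

The proof is in Sections~\ref{sec:soft} and~\ref{sec:tree}.
Two properties follow directly from \eqref{eq:lift}.

First, if $c^{-1}G\preceq A\preceq G$, then a lifting of $G$ with constant $\rho$ is a lifting of $A$ with constant $c\rho$.
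All results below therefore extend, with this extra factor, to Hessians that are spectrally equivalent to a Stieltjes matrix.
By Korn's inequality, this includes linear elasticity of a partly clamped body, discretized by linear or multilinear elements on shape-regular meshes.
There $G$ consists of a weighted graph Laplacian for each displacement component, and $c$ does not depend on the mesh size.

Second, liftings are invariant under positive diagonal scaling.
If $E=\diag(e)$ and $\widetilde E=\diag(Te)$ with $e>0$, then $TE=\widetilde ET$ and $ER=R\widetilde E$.
Hence $\widetilde E\At\widetilde E$ lifts $EAE$ with the same constant and the same forest.

\section{Preconditioning by a Tree Lifting}
\label{sec:use}
To precondition a face, we delete the copies of the active unknowns from the forest.

\begin{theorem}[Conditioning on every face]
\label{theo:face}
Let $A$ have a reduced tree lifting with constant $\rho$.
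For $\emptyset\neq\F\subseteq V$, let $\At_\F$ be the principal submatrix of $\At$ on $\pi^{-1}(\F)$, and let $R_\F$ be the corresponding block of $R$.
Then $M_\F^{-1}=R_\F\At_\F^{-1}R_\F^T$ satisfies
\begin{equation*}
\rho^{-1}(A_{\F\F})^{-1}\preceq M_\F^{-1}\preceq(A_{\F\F})^{-1}.
\end{equation*}
Given the lifting, $\F$ and a vector $g$, the product $M_\F^{-1}g$ costs $O(\nt)$ operations.
\end{theorem}
\begin{proof}
The operators $R$ and $T$ map vectors supported on $\pi^{-1}(\F)$ to vectors supported on $\F$ and back.
Hence \eqref{eq:lift} also holds for the restricted matrices.
We now argue as in the fictitious space lemma \cite{Nep}, starting from
\begin{equation*}
g^TM_\F^{-1}g=\max_z\,\bigl(2g^TR_\F z-z^T\At_\F z\bigr).
\end{equation*}
The first inequality in \eqref{eq:lift} bounds the maximum above by $g^T(A_{\F\F})^{-1}g$.
Taking for $z$ the copies of $\rho^{-1}(A_{\F\F})^{-1}g$ and using the second inequality gives the lower bound.
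A solve with $\At_\F$ is a solve with a principal submatrix of $H$, and elimination from the leaves of a forest causes no fill-in.
\end{proof}

The preconditioner can also be written explicitly as a factorized sparse approximate inverse.

\begin{corollary}[Sparse approximate inverse]
For $A$ and $K$ as in Theorem~\ref{theo:main}, there is a matrix $Z$ with $O(n\log n)$ nonzero entries such that $\rho^{-1}A^{-1}\preceq ZZ^T\preceq A^{-1}$ with $\rho=O(K^7)$.
\end{corollary}
\begin{proof}
Take $\eps=1$.
In a component of the forest, choose a vertex whose removal leaves pieces of at most half the size.
By block inversion, $H^{-1}$ is the sum of a matrix $ww^T$, with $w$ supported on that component, and the zero-padded inverse of $H$ with the vertex removed.
Recursion gives $H^{-1}=WW^T$ with $O(\log n)$ nonzero entries in each row of $W$.
Let $Z=RW_{\Vt}$, where $W_{\Vt}$ consists of the rows indexed by the copies, and apply Theorem~\ref{theo:face} with $\F=V$.
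\end{proof}

The search for the active set can be preconditioned as well, because the projection onto $\widetilde\Omega$ in the $\At$-norm is cheap.
The next lemma is dynamic programming with piecewise quadratic value functions, as used for vertex elimination in \cite{CPW}.

\begin{lemma}[QP on a forest]
\label{theo:dp}
For a reduced tree lifting and any vector $c$, the function $\frac12y^THy-c^Ty$ can be minimized exactly, subject to consistent bounds on the copies, in $O(\nt\log^2\nt)$ operations.
\end{lemma}
\begin{proof}
A component without auxiliary vertices has at most two vertices and is solved directly.
Root every other component at an auxiliary vertex, so that the copies are leaves.
For a vertex $q$, let $f_q(t)$ be the minimum, subject to $y_q=t$, of the terms that involve only the subtree of $q$.
If $q$ has parent $p$, put $m_q(\tau)=\min_t\,(f_q(t)+H_{qp}t\tau)$.
Then $m_q'(\tau)$ equals $H_{qp}$ times the minimizing $t$.

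For a copy, $m_q'$ is continuous and piecewise linear with at most two breakpoints.
For an auxiliary vertex,
\begin{equation*}
f_q'(t)=H_{qq}t-c_q+\sum_{q'\text{ child of }q}m_{q'}'(t),
\end{equation*}
and this is an increasing bijection of $\R$ because $H$ is SPD.
The graph of $m_q'$ is the image of the graph of $f_q'$ under $(t,\zeta)\mapsto(-\zeta/H_{qp},H_{qp}t)$.
Since $H_{qp}<0$, this map preserves the order of the breakpoints.
Each function thus has at most two breakpoints for every copy in its subtree.

Store the two unbounded pieces of a graph separately.
Store its breakpoints in a balanced search tree whose nodes carry pending affine maps of the plane.
An affine map of a range of breakpoints then costs $O(\log\nt)$.
To add a function with $k$ breakpoints to another, insert its $k$ abscissae and apply a shear on each of the $k+1$ ranges.
We always add the function belonging to fewer copies to the other one.
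Each copy is then charged $O(\log\nt)$ times, and the total cost is $O(\nt\log^2\nt)$.

At the root, solve $f_q'(t)=0$.
Then undo the recorded operations in reverse order, and compute $y_q=m_q'(y_p)/H_{qp}$ when $m_q'$ has been restored.
\end{proof}

Algorithm~\ref{alg:cycle} copies the iterate, runs the accelerated gradient projection method of \cite{BT} in the $\At$-inner product, and averages.
Restarting such a method is a standard device \cite{Nesterov}.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{$x\in\Omega$ and a lifting of $A$ with constant $\rho$}
$z_0=v_1=Tx$, $\tau_1=1$, $J=\lceil4\sqrt\rho\,\rceil$\;
\For{$k=1,\dots,J$}{
$g=R^T(ARv_k-b)$\;
$z_k=\argmin_{z\in\widetilde\Omega}\ g^T(z-v_k)+\frac12\|z-v_k\|_{\At}^2$\;
$\tau_{k+1}=\bigl(1+\sqrt{1+4\tau_k^2}\bigr)/2$, \quad $v_{k+1}=z_k+(\tau_k-1)(z_k-z_{k-1})/\tau_{k+1}$\;
}
\KwOut{$x^+=Rz_J$}
\caption{Lifted gradient projection cycle}
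\label{alg:cycle}
\end{algorithm}

\begin{theorem}[Global convergence]
\label{theo:qp}
The output of Algorithm~\ref{alg:cycle} satisfies
\begin{equation*}
x^+\in\Omega\qquad\text{and}\qquad f(x^+)-f(\widehat x)\le\tfrac14\bigl(f(x)-f(\widehat x)\bigr).
\end{equation*}
In particular, let $A$ be a Stieltjes matrix, and let the lifting of Theorem~\ref{theo:main} with $\eps=1$ be given.
For all $b$, $l$, $u$, every feasible starting point and every $0<\delta\le1/2$, repeated cycles reduce the error in $f$ by the factor $\delta$ within $O(K^{7/2}\log(1/\delta))$ steps.
Each step costs one Hessian multiplication and $O(n\log^2n)$ further operations.
\end{theorem}
\begin{proof}
The function $z\mapsto f(Rz)$ is convex, and $T\widehat x$ minimizes it over $\widetilde\Omega$.
By \eqref{eq:lift}, its gradient in the $\At$-inner product has Lipschitz constant at most one.
In this situation, Theorem~4.4 of \cite{BT} bounds the error after $J$ steps by $2\|z_0-z^*\|_{\At}^2/(J+1)^2$ for any minimizer $z^*$.
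Optimality of $\widehat x$ gives $\|x-\widehat x\|_A^2\le2(f(x)-f(\widehat x))$.
Therefore
\begin{equation*}
f(x^+)-f(\widehat x)\le\frac{2\|T(x-\widehat x)\|_{\At}^2}{(J+1)^2}\le\frac{4\rho}{(J+1)^2}\bigl(f(x)-f(\widehat x)\bigr).
\end{equation*}
In the variable $z-v_k$, extended to the auxiliary vertices, the subproblem for $z_k$ is the problem of Lemma~\ref{theo:dp}.
\end{proof}

Any feasible steps that do not increase $f$ may be inserted between the cycles.
The cycle can therefore replace the expansion and proportioning steps of an MPGP-type method whose conjugate gradient steps use Theorem~\ref{theo:face}.

\section{Soft Partitions}
\label{sec:soft}
From now on we treat vectors as functions on $V$ and multiply them pointwise.
Let $L$ be a graph Laplacian,
\begin{equation*}
v^TLv=\sum_{i<j}w_{ij}\bigl(v(i)-v(j)\bigr)^2,\qquad w_{ij}=w_{ji}\ge0,\quad w_{ii}=0.
\end{equation*}
A \emph{mass} is a vector $\mu\ge0$.
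We write $|\mu|=\sum_i\mu(i)$, $D_\mu=\diag(\mu)$ and $L_\mu=L+D_\mu$.

The indicator function of a large cluster has too much energy to serve as a coarse function.
We replace it by a subsolution of $L_\mu$.

\begin{definition}[Soft partition]
Let $\mu>0$.
A \emph{soft partition} for $\mu$ with constant $\alpha$ consists of a partition of $V$ into sets $C_a$, with indicator functions $\chi_a$, and of functions $s_a\colon V\to[0,1]$ with pairwise disjoint supports, such that the following hold.
\begin{enumerate}
\item[\rm(P1)] For every $v$, with $\bar v_a$ denoting its $\mu$-weighted mean over $C_a$,
\begin{equation*}
\sum_a\sum_{i\in C_a}\mu(i)\bigl(v(i)-\bar v_a\bigr)^2\le\alpha\,v^TLv .
\end{equation*}
\item[\rm(P2)] $L_\mu s_a\le\mu\chi_a$ for every $a$.
\item[\rm(P3)] The set on which $s=\sum_as_a$ is less than $1/2$ has mass at most $|\mu|/4$.
\end{enumerate}
\end{definition}

We use Cheeger's inequality \cite{SJ} in the following form.
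Let $S$ be the Laplacian of a graph whose weighted degrees are at most $\mu$.
Suppose that the edges leaving any set $U$ with at most half of the total mass weigh at least $\gamma\mu(U)$.
Then $\sum_i\mu(i)(v(i)-\bar v)^2\le2\gamma^{-2}v^TSv$ for all $v$, where $\bar v$ is the $\mu$-weighted mean.

\begin{lemma}[Existence]
\label{theo:exist}
Every $\mu>0$ has a soft partition with $\alpha=O(\ell^2)$, where $\ell=\log_2(2|\mu|/\min_i\mu(i))$.
\end{lemma}
\begin{proof}
Since $L_\mu$ is a Stieltjes matrix, $P=L_\mu^{-1}D_\mu$ is entrywise nonnegative.
Also $P\one=\one$.
It follows that
\begin{equation}
\label{eq:schur}
S=D_\mu-D_\mu L_\mu^{-1}D_\mu=D_\mu(I-P)
\end{equation}
is a graph Laplacian with degrees at most $\mu$.
Moreover,
\begin{equation*}
v^TSv=\min_{v'}\bigl(\|v'\|_L^2+\|v-v'\|_{D_\mu}^2\bigr)\le v^TLv .
\end{equation*}

We decompose the graph of $S$ by the usual recursion \cite{KVV}.
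Let $\gamma=1/(32\ell)$ and start with the single part $V$.
Whenever a part $C$ contains a nonempty set $U$ with $\mu(U)\le\mu(C)/2$ whose edges to $C\setminus U$ weigh less than $\gamma\mu(U)$, split off $U$.
On termination, Cheeger's inequality in the induced subgraphs gives (P1) with $\alpha=2\gamma^{-2}$.
A vertex belongs to the set $U$ at most $\ell$ times, so the cut edges weigh at most $|\mu|/32$ in total.
Hence
\begin{equation}
\label{eq:cut}
\sum_a\sum_{i\in C_a}\mu(i)\bigl(1-(P\chi_a)(i)\bigr)=\sum_a\chi_a^TS\chi_a\le|\mu|/16 .
\end{equation}

Put $t_a=2P\chi_a-\one$ and $s_a=\max\{t_a,0\}$.
The functions $P\chi_a$ are nonnegative and sum to $\one$, so the $s_a$ take values in $[0,1]$ and have disjoint supports.
We have $L_\mu t_a=\mu(2\chi_a-\one)\le\mu\chi_a$.
By the signs of the entries of $L_\mu$, we have $L_\mu s_a\le L_\mu t_a$ at the vertices where $t_a>0$, and $L_\mu s_a\le0$ at the others.
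This proves (P2).
Finally, if $i\in C_a$ and $s(i)<1/2$, then $1-(P\chi_a)(i)>1/4$.
Thus \eqref{eq:cut} gives (P3).
\end{proof}

The first consequence of (P2) is that (P1) extends to every mass dominated by $L_\mu$, including masses that are constructed later.

\begin{lemma}[Poincar\'e inequality for dominated masses]
\label{theo:poincare}
Let a soft partition for $\mu$ with constant $\alpha$ be given, and let $\nu$ be a mass with $D_\nu\preceq L_\mu$.
Then for all $v$,
\begin{equation*}
\sum_a\sum_i\nu(i)\,s_a(i)^2\bigl(v(i)-\bar v_a\bigr)^2\le(1+\alpha)\,v^TLv .
\end{equation*}
\end{lemma}
\begin{proof}
Let $v_a=v-\bar v_a\one$.
The left-hand side is at most $\sum_a\|s_av_a\|_{L_\mu}^2$.
Expanding edge by edge gives the ground state identity (see, e.g., \cite{KPP})
\begin{equation*}
\|s_av_a\|_{L_\mu}^2=\sum_{i<j}w_{ij}s_a(i)s_a(j)\bigl(v(i)-v(j)\bigr)^2+\sum_is_a(i)\,(L_\mu s_a)(i)\,v_a(i)^2 .
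\end{equation*}
Since $\sum_as_a(i)s_a(j)\le1$, the first terms sum to at most $v^TLv$.
By (P2) and (P1), the second terms sum to at most $\alpha\,v^TLv$.
\end{proof}

The second consequence is that the energy density of cut-off functions built from the $s_a$ is itself dominated by a multiple of $L_\mu$.
The multiple is linear in the slope of the cut-off, which will give the sharp dependence on $\eps$.

\begin{lemma}[Hardy inequality]
\label{theo:hardy}
Let a soft partition for $\mu$ be given.
Let $\varphi\colon[0,1]\to[0,1]$ be nondecreasing and $\Lambda$-Lipschitz with $\varphi(0)=0$, and put
\begin{equation*}
g_\varphi(i)=\sum_jw_{ij}\sum_a\bigl(\varphi(s_a(i))-\varphi(s_a(j))\bigr)^2 .
\end{equation*}
Then $D_{g_\varphi}\preceq10\Lambda L_\mu$.
\end{lemma}
\begin{proof}
Let $\Psi(t)=\int_0^t\varphi$.
Since $0\le\varphi'\le\Lambda$ almost everywhere, for all $t,t'\in[0,1]$ we have
\begin{equation*}
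\frac{(\varphi(t')-\varphi(t))^2}{2\Lambda}\le\int_t^{t'}\bigl(\varphi(\tau)-\varphi(t)\bigr)\,d\tau=\Psi(t')-\Psi(t)+\varphi(t)(t-t').
\end{equation*}
Take $t=s_a(i)$ and $t'=s_a(j)$, multiply by $w_{ij}$, and sum over $j$ and $a$.
The supports are disjoint, so $\psi=\sum_a\Psi(s_a)$ equals $\Psi(\max_as_a)$.
Also $Ls_a\le\mu$ by (P2).
We obtain
\begin{equation}
\label{eq:pointwise}
\frac{g_\varphi}{2\Lambda}\le-L\psi+\sum_a\varphi(s_a)\,Ls_a\le-L\psi+\mu .
\end{equation}

Fix $v$ and write $X_\varphi=\sum_ig_\varphi(i)v(i)^2$.
Let $X$ denote this quantity for $\varphi(t)=t$.
As $\Psi$ is $1$-Lipschitz, $|\psi(i)-\psi(j)|\le\max_a|s_a(i)-s_a(j)|$.
The Cauchy--Schwarz inequality now gives
\begin{equation*}
|(v^2)^TL\psi|\le\sum_{i<j}w_{ij}\,|v(i)-v(j)|\,|v(i)+v(j)|\,|\psi(i)-\psi(j)|\le\|v\|_L\sqrt{2X}.
\end{equation*}
Testing \eqref{eq:pointwise} with $v^2$ therefore yields
\begin{equation}
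\label{eq:tested}
X_\varphi\le2\Lambda\bigl(\|v\|_{D_\mu}^2+\|v\|_L\sqrt{2X}\bigr).
\end{equation}
For $\varphi(t)=t$ this implies $X\le2\|v\|_{D_\mu}^2+X/2+4\|v\|_L^2$, so $X\le8\|v\|_{L_\mu}^2$.
Substituting this into \eqref{eq:tested} gives $X_\varphi\le10\Lambda\|v\|_{L_\mu}^2$.
\end{proof}

\section{Construction of the Tree Lifting}
\label{sec:tree}
We build soft partitions for a sequence of masses.
Each mass contains the energy density of the previous cut-off functions and the part of the previous mass that they failed to cover.
The total mass halves at each level, while the form $L_\mu$ grows by a factor of only $1+O(1/K)$.
Because of this, the losses at different levels add instead of multiplying.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $A$.

\medskip\noindent\emph{Step 1: scaling.}
The inverse of a Stieltjes matrix is entrywise nonnegative.
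Hence $e=A^{-1}\one$ satisfies $1/\lambda_{\max}\le e(i)\le\sqrt n/\lambda_{\min}$.
The matrix $D_eAD_e$ has positive row sums and condition number at most $n\kappa(A)^3$.
By scaling invariance, and with $3K$ in place of $K$, it suffices to treat matrices with nonnegative row sums and to use at most $K$ copies of each unknown.
So let $A=L+D_\Delta$, where $L$ is a graph Laplacian and $\Delta\ge0$.
Note that $K\ge2$, and put
\begin{equation*}
N=\lceil K/\eps\rceil\le2K/\eps,\qquad M=160NK .
\end{equation*}

\noindent\emph{Step 2: the masses.}
Let $g_0(i)=A_{ii}$ and $\mu_1=g_0/M$.
For $k=1,\dots,K-1$, take a soft partition $\{C_{k,a},s_{k,a}\}$ for $\mu_k$ from Lemma~\ref{theo:exist}, and let $s_k=\sum_as_{k,a}$.
Divide $[1/4,1/2]$ into $N$ equal intervals.
Choose one whose interior contains $s_k(i)$ for at most $n/N$ indices $i$.
Let $\varphi_k$ be $0$ to the left of this interval, $1$ to the right, and linear on it.
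Define $p_k=\varphi_k(s_k)$, let $g_k=g_{\varphi_k}$ be the mass of Lemma~\ref{theo:hardy}, and set
\begin{equation}
\label{eq:mass}
\mu_{k+1}(i)=\frac{g_k(i)}M+\begin{cases}\mu_k(i)&\text{if }p_k(i)<1,\\ \mu_k(i)/8&\text{if }p_k(i)=1.\end{cases}
\end{equation}
The slope of $\varphi_k$ is $4N$, so Lemma~\ref{theo:hardy} gives
\begin{equation}
\label{eq:gk}
M^{-1}D_{g_k}\preceq\frac1{4K}L_{\mu_k}.
\end{equation}
Testing with $\one$ shows that $|g_k|/M\le|\mu_k|/8$.
Together with (P3), this gives
\begin{equation*}
|\mu_{k+1}|\le\bigl(\tfrac18+\tfrac14+\tfrac18\bigr)|\mu_k|=\tfrac12|\mu_k| .
\end{equation*}
Thus $|\mu_k|\le2^{1-k}n\lambda_{\max}/M$, while $\mu_k(i)\ge8^{1-k}\lambda_{\min}/M$.
It follows that all the soft partitions have a common constant $\alpha=O(K^2)$, and that $D_{\mu_K}\preceq\lambda_{\min}I\preceq A$.

By \eqref{eq:mass} and \eqref{eq:gk}, we have $L_{\mu_{k+1}}\preceq(1+\frac1{4K})L_{\mu_k}$.
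Hence $L_{\mu_k}\preceq2L_{\mu_h}$ whenever $1\le h\le k\le K$.
Using \eqref{eq:gk} again, we find that
\begin{equation}
\label{eq:nu}
\nu_h=\mu_h+\frac1M\sum_{k=h}^{K-1}g_k\qquad\text{satisfies}\qquad D_{\nu_h}\preceq2L_{\mu_h}\qquad(1\le h\le K).
\end{equation}

\noindent\emph{Step 3: the tree and the copies.}
For $1\le k<K$ and $p_k(i)>0$, let $a_k(i)$ be the unique index $a$ with $s_{k,a}(i)>0$.
Add a bottom level with $a_0(i)=i$ and $p_0=\one$.
Add a top level with a single index $a_K(i)=\circ$ and $p_K=\one$.
For $\omega\in[0,1)$, define the letters and words
\begin{equation*}
\xi_k(i,\omega)=\begin{cases}a_k(i)&\text{if }\omega<p_k(i),\\ *&\text{otherwise,}\end{cases}\qquad
W_k(i,\omega)=\bigl(\xi_K(i,\omega),\dots,\xi_k(i,\omega)\bigr).
\end{equation*}
The vertices of the tree are the words $W_k(i,\omega)$ that do not end in $*$.
The root is $(\circ)$.
The parent $q^+$ of any other vertex $q$ is its longest proper prefix that does not end in $*$.

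The copies of $i$ are the words $W_0(i,\omega)$, which are leaves.
The weight of a copy is the Lebesgue measure of the set of $\omega$ that produce it.
The same $\omega$ is used at all levels, so $W_0(i,\omega)$ changes only when $\omega$ passes one of the values $p_k(i)\in(0,1)$.
Hence the weights are positive, each unknown has at most $K$ copies, and
\begin{equation*}
\nt\le n+(K-1)n/N\le(1+\eps)n .
\end{equation*}

For $0\le k<K$, let
\begin{equation*}
B_k(i,j)=\{\omega\mid W_k(i,\omega)\ne W_k(j,\omega)\},
\end{equation*}
and let $\sigma_k(i,j)$ be the measure of this set.
The sets shrink as $k$ grows.
For $1\le t<K$, the letters $\xi_t(i,\omega)$ and $\xi_t(j,\omega)$ differ on a set of measure $\max_a|\varphi_t(s_{t,a}(i))-\varphi_t(s_{t,a}(j))|$.
For $t=0$ the measure is at most one, and $\sum_jw_{ij}\le g_0(i)$.
The union bound and the Cauchy--Schwarz inequality give
\begin{equation}
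\label{eq:sigma}
\sum_jw_{ij}\,\sigma_k(i,j)^2\le K\sum_{t=k}^{K-1}g_t(i).
\end{equation}

\noindent\emph{Step 4: the matrix and the first inequality in \eqref{eq:lift}.}
Let $y$ be a function on the tree that vanishes at the root, and let $z$ be its restriction to the copies.
For $k<K$, put $d_k(i,\omega)=y_q-y_{q^+}$ if $q=W_k(i,\omega)$ is a vertex, and $d_k(i,\omega)=0$ otherwise.
This number depends only on the word $W_k(i,\omega)$.
Summing along the paths from the leaves to the root gives $(Rz)(i)=\sum_k\int_0^1d_k(i,\omega)\,d\omega$, and so
\begin{equation*}
(Rz)(i)-(Rz)(j)=\sum_{k=0}^{K-1}\int_{B_k(i,j)}\bigl(d_k(i,\omega)-d_k(j,\omega)\bigr)\,d\omega .
\end{equation*}
Applying the Cauchy--Schwarz inequality to the sum and to the integrals, we get
\begin{equation}
\label{eq:energy}
\|Rz\|_L^2\le\mathcal E(y):=2K\sum_{i}\sum_jw_{ij}\sum_{k=0}^{K-1}\sigma_k(i,j)\int_{B_k(i,j)}d_k(i,\omega)^2\,d\omega .
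\end{equation}
The form $\mathcal E$ is a nonnegative combination of the squares $(y_q-y_{q^+})^2$.
Let $\lambda=2^{-K}\max_iA_{ii}$, so that $0<\lambda\le\lambda_{\min}/2$.
Define $H$ on the vertices other than the root by
\begin{equation}
\label{eq:H}
y^THy=\mathcal E(y)+\sum_{q\in\Vt}\theta_q\bigl(\Delta(\pi(q))+\lambda\bigr)y_q^2 .
\end{equation}
By \eqref{eq:energy} and Jensen's inequality, $\|Rz\|_A^2\le y^THy$ for every extension $y$ of $z$.
This is the first inequality in \eqref{eq:lift}.

The graph of $H$ is a forest, and its off-diagonal entries are nonpositive.
Discard the components that contain no copy.
The remaining matrix is SPD, because a function of zero energy is constant on each component and vanishes at the copies.
Next, repeatedly remove auxiliary vertices of degree at most two by Gaussian elimination.
This leaves a Stieltjes matrix on a forest and increases no degree.
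None of these operations changes $\At$.
All remaining auxiliary vertices have degree at least three, so there are fewer than $\nt$ of them, as required for a reduced lifting.

\medskip\noindent\emph{Step 5: the second inequality in \eqref{eq:lift}.}
Given $v$, it suffices to find an extension $y$ of $Tv$ to the original tree for which \eqref{eq:H} is small.
For $1\le k<K$, let $\bar v_{k,a}$ be the $\mu_k$-weighted mean of $v$ over $C_{k,a}$.
Let also $\bar v_{0,i}=v(i)$ and $\bar v_{K,\circ}=0$.
To a vertex of level $k$ with last letter $a$, assign the value $\bar v_{k,a}$.
Put
\begin{equation*}
r_k(i)=\begin{cases}v(i)-\bar v_{k,a_k(i)}&\text{if }p_k(i)>0,\\0&\text{otherwise,}\end{cases}
\end{equation*}
so that $r_0=0$ and $r_K=v$.
We have
\begin{equation}
\label{eq:res}
\sum_i\nu_h(i)\,r_h(i)^2\le32(1+\alpha)\,v^TAv\qquad(1\le h\le K).
\end{equation}
For $h<K$, this is Lemma~\ref{theo:poincare} for the mass $\nu_h/2$, which applies by \eqref{eq:nu}, together with the fact that $p_h(i)>0$ implies $s_h(i)>1/4$.
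For $h=K$, it follows from $D_{\mu_K}\preceq A$.

Fix $i$.
For $1\le h\le K$, let $\beta(h)$ be the largest level $k<h$ with $p_k(i)=1$.
It exists because $p_0(i)=1$.
We have $M\mu_{\beta(h)+1}(i)\ge g_{\beta(h)}(i)$, and the first case of \eqref{eq:mass} applies at all levels strictly between $\beta(h)$ and $h$.
Hence $M\mu_h(i)\ge\sum_{t=\beta(h)}^{h-1}g_t(i)$, and \eqref{eq:sigma} gives
\begin{equation}
\label{eq:carry}
\sum_jw_{ij}\,\sigma_{\beta(h)}(i,j)^2\le KM\,\nu_h(i).
\end{equation}

Now fix also $j$ and $\omega$, and omit the arguments $(i,j)$.
Let $k<K$ be a level with $\xi_k(i,\omega)\ne*$, and let $h>k$ be the next such level.
Then $d_k(i,\omega)=r_h(i)-r_k(i)$.
The letter of $i$ at level $\beta(h)$ is never $*$, so $k\ge\beta(h)$.
Also $k\ge\beta(k)$ if $k\ge1$.
Since the sets $B_k$ are nested,
\begin{equation*}
\sigma_k\one_{B_k}(\omega)\,d_k(i,\omega)^2\le2\sigma_{\beta(k)}\one_{B_{\beta(k)}}(\omega)\,r_k(i)^2+2\sigma_{\beta(h)}\one_{B_{\beta(h)}}(\omega)\,r_h(i)^2,
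\end{equation*}
where the first term is omitted for $k=0$.
For fixed $\omega$, each level occurs at most once as $k$ and at most once as $h$.
Summing over $k$ and integrating over $\omega$, we obtain
\begin{equation*}
\sum_{k=0}^{K-1}\sigma_k\int_{B_k}d_k(i,\omega)^2\,d\omega\le4\sum_{h=1}^K\sigma_{\beta(h)}^2\,r_h(i)^2 .
\end{equation*}
Inserting this into the definition of $\mathcal E$ and using \eqref{eq:carry} and \eqref{eq:res} gives
\begin{equation*}
\mathcal E(y)\le8K^2M\sum_{h=1}^K\sum_i\nu_h(i)\,r_h(i)^2\le256K^3M(1+\alpha)\,v^TAv .
\end{equation*}
The last sum in \eqref{eq:H} equals $v^T(D_\Delta+\lambda I)v\le2v^TAv$.
Therefore \eqref{eq:lift} holds with
\begin{equation}
\label{eq:rho}
\rho=256K^3M(1+\alpha)+2=O\bigl(K^5(1+\alpha)/\eps\bigr),
\end{equation}
and $\alpha=O(K^2)$ completes the proof.
\end{proof}

\subsection{Construction in Nearly Linear Time}
The proof of Lemma~\ref{theo:exist} uses the dense matrix $S$ and one linear solve per cluster.
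Both can be avoided at the price of a higher power of $K$.
We use three known randomized algorithms, each of which succeeds with high probability.
In their statements, the input has $m$ nonzero entries, $W$ is the ratio of its extreme edge weights, and $\widetilde O$ hides powers of $\log(mW)$.
\begin{enumerate}
\item[(a)] A symmetric diagonally dominant system can be solved to relative energy error $\zeta$ in $\widetilde O(m\log(1/\zeta))$ operations \cite{ST}.
\item[(b)] For the Schur complement $S$ of a graph Laplacian on $n$ given vertices, a Laplacian $S'$ with $\widetilde O(n)$ edges and $S/2\preceq S'\preceq2S$ can be computed in $\widetilde O(m)$ operations \cite{DKPRS}.
\item[(c)] For $0<\eta<1$, a weighted graph can be partitioned in $\widetilde O(m/\eta)$ operations so that at most a fraction $\eta$ of the edge weight is cut and each part induces a graph of conductance at least $\eta/\widetilde O(1)$ \cite{SW,LNPS}.
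\end{enumerate}

\begin{theorem}[Cost of the construction]
\label{theo:fast}
In Theorem~\ref{theo:main}, suppose that $A$ is also diagonally dominant, that it has $m$ nonzero entries, and that $K$ is given.
Then a reduced tree lifting with the same bounds on the copies and with $\rho=K^{O(1)}/\eps$ can be computed, with high probability, in $mK^{O(1)}$ operations.
\end{theorem}
\begin{proof}
No scaling is needed.
Deleting from $L$ the edges of weight less than $\lambda/n$ changes $A$ by a factor of at most two in the semidefinite order.
After increasing $K$ by one, we may thus assume that all edge weights, and all entries of the masses $\mu_k$, are within a factor $2^{O(K)}$ of $\lambda_{\max}$.

Given the soft partitions, Steps 2--4 cost $mK^{O(1)}$, because for each edge the words of its endpoints are constant on at most $2K$ intervals of $\omega$.
By \eqref{eq:rho}, it remains to compute a soft partition for $\mu=\mu_k$ with $\alpha=K^{O(1)}$.
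Let $r=\lceil\log_2n\rceil$ and $\eta=1/(384r)$.

Attach a new vertex to each $i$ by an edge of weight $\mu(i)$.
The Schur complement on the new vertices is the matrix $S$ of \eqref{eq:schur}.
Compute $S'$ by (b). Its total edge weight is at most $|\mu|$.
Ignore its edges of weight less than $\eta|\mu|/n^2$ and apply (c).
Finally, make a singleton of each vertex $i$ whose degree inside its part is less than $\eta\mu(i)$.
Each of the last three operations loses edge weight at most $\eta|\mu|$, so the resulting partition satisfies
\begin{equation}
\label{eq:fastcut}
\sum_a\chi_a^TS\chi_a\le2\sum_a\chi_a^TS'\chi_a\le12\eta|\mu|=\frac{|\mu|}{32r}.
\end{equation}
Singletons contribute nothing to (P1).
At every other vertex, $\mu(i)$ is at most $1/\eta$ times the degree inside the part given by (c).
Cheeger's inequality in these parts, with those degrees as masses, and $S'\preceq2L$ give (P1) with $\alpha=K^{O(1)}$.

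Assign distinct codes $c_a\in\{-1,1\}^r$ to the sets $C_a$.
Using (a) with $\zeta=2^{-O(K)}$, solve the $r$ systems
\begin{equation*}
L_\mu Y=D_\mu\sum_a\chi_ac_a^T,\qquad Y\in\R^{n\times r},
\end{equation*}
so that every entry in row $i$ of the residual has magnitude at most $\mu(i)/(8r)$.
Put $t_a=Yc_a-(r-\frac78)\one$.
Since $-r\le c_a^Tc_{a'}\le r-2$ for $a\ne a'$, we have
\begin{equation*}
\mu\bigl(\tfrac34\one-2r(\one-\chi_a)\bigr)\le L_\mu t_a\le\mu(2\chi_a-\one).
\end{equation*}
Applying the nonnegative matrix $L_\mu^{-1}$ gives
\begin{equation*}
\tfrac34\one-2r(\one-P\chi_a)\le t_a\le2P\chi_a-\one .
\end{equation*}
As in Lemma~\ref{theo:exist}, the two upper bounds show that the functions $s_a=\max\{t_a,0\}$ take values in $[0,1]$, have disjoint supports and satisfy (P2).
If $i\in C_a$ and $s(i)<1/2$, the lower bound gives $1-(P\chi_a)(i)>1/(8r)$.
So (P3) follows from \eqref{eq:fastcut} and the identity in \eqref{eq:cut}.

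Finally, the entries of $Y$ have magnitude at most $1+1/(8r)$.
Hence $t_a(i)>0$ forces $c_a$ to be the sign vector of row $i$ of $Y$, and only one $t_a(i)$ has to be evaluated for each $i$.
\end{proof}

\subsection{Sharpness of the Dependence on the Number of Copies}
The copies cannot be dispensed with, even for the standard model problem.

\begin{theorem}[Lower bound]
\label{theo:lower}
There is an absolute constant $c>0$ with the following property.
Let $A$ be the five-point Dirichlet Laplacian on a $3m\times3m$ grid, so that $n=9m^2$.
Every tree lifting of $A$ with at most $n+t$ copies, and with any number of auxiliary vertices, has
\begin{equation*}
\rho\ge\frac{c\,n}{t+\sqrt n}.
\end{equation*}
\end{theorem}
\begin{proof}
Since $RT=I$, we have $\rho\ge1$.
We may therefore assume that $m$ is large and $t<m^2/64$.
Let $G$ be the central $m\times m$ block, and mark the copies of those unknowns of $G$ that have only one copy.
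By the separator theorem for forests, there is a vertex $q$ such that the other vertices split into two sets $Y_0$ and $Y_1$ with no edge between them, each holding at most two thirds of the marks.
Each then holds at least $m^2/4$ marks.

Let $\vartheta(i)$ be the total weight of the copies of $i$ that lie in $Y_1$.
Let $y(v)$ be the extension of $Tv$ of least energy. It depends linearly on $v$.
If $y(v)_q=0$, then setting $y(v)$ to zero on $Y_0$ does not increase its energy, and averaging the result gives $\vartheta v$.
Thus \eqref{eq:lift} implies
\begin{equation}
\label{eq:mult}
\|\vartheta v\|_A^2\le\rho\|v\|_A^2\qquad\text{whenever}\quad y(v)_q=0 .
\end{equation}

Let $Z_0$ and $Z_1$ be the subsets of $G$ on which $\vartheta=0$ and $\vartheta=1$.
Each has at least $m^2/4$ points, and at most $t$ points of $G$ belong to neither.
Call a row or column of $G$ \emph{mixed} if it meets both sets.
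Suppose that fewer than $m/8$ rows and fewer than $m/8$ columns are mixed.
Then at least $m/8$ rows miss $Z_1$, and at least $m/8$ columns miss $Z_0$.
Their crossings give at least $m^2/64>t$ points in neither set, which is impossible.
By symmetry, we may assume that at least $m/8$ rows are mixed.

For a grid point $i=(i_1,i_2)$, let $e_i=(1,i_1/m,i_2/m)^T$, so that $\|e_i\|\le3$ on $G$.
Let $\psi$ be a cut-off function with values in $[0,1]$ that equals one on $G$, vanishes on the boundary, and has differences $O(1/m)$.
For a unit vector $a\in\R^3$, the function $v_a(i)=\psi(i)\,a^Te_i$ satisfies $\|v_a\|_A^2=O(1)$.
The condition in \eqref{eq:mult} is one linear equation for $a$, so it holds for two orthonormal vectors $a_1$ and $a_2$.
Put $U(i)=(v_{a_1}(i),v_{a_2}(i))$.

On $G$, the number $\|U(i)\|$ is the distance of $e_i$ from a fixed line through the origin.
If it is at most $\delta=1/200$ at two points $i,j\in G$, then
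\begin{equation*}
\|i-j\|/m\le\|e_i\times e_j\|\le6\delta .
\end{equation*}
For large $m$, such points therefore occupy at most $m/16$ rows.
On at least $m/16$ mixed rows we thus have $\|U\|>\delta$ throughout.

Let the $k$th of these rows contain $t_k$ points outside $Z_0\cup Z_1$.
It contains a path from $Z_0$ to $Z_1$ with at most $t_k+1$ edges, along which $\vartheta U$ changes by at least $\delta$.
Two applications of the Cauchy--Schwarz inequality give
\begin{equation*}
\|\vartheta v_{a_1}\|_A^2+\|\vartheta v_{a_2}\|_A^2\ge\sum_k\frac{\delta^2}{t_k+1}\ge\frac{\delta^2(m/16)^2}{t+m}.
\end{equation*}
By \eqref{eq:mult}, the left-hand side is $O(\rho)$.
\end{proof}

For this matrix we can take $K=O(\log n)$.
Theorems~\ref{theo:main} and~\ref{theo:lower} then show that, for $n^{-1/2}\le\eps\le1$, the best constant with $(1+\eps)n$ copies is $1/\eps$ up to powers of $\log n$.

\section{Related Work}
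\label{sec:related}
The closest earlier preconditioners are the support trees of Gremban, Miller and Zagha \cite{GMZ} and of Maggs et al.\ \cite{MMPRW}.
They have auxiliary vertices but only one copy of each unknown.
Like spanning tree preconditioners, they fall under Theorem~\ref{theo:lower} with $t=0$.
Ultrasparsifiers \cite{ST,KMST} add $\eps n$ edges to a tree and reach condition number $1/\eps$ up to logarithms.
They contain cycles, however, and solvers based on them are recursive.
Theorem~\ref{theo:main} attains a trade-off of the same form with no cycles left.
For a single Laplacian system, the sparsified Cholesky factorization of Kyng et al.\ \cite{KLPSS} has linear size and constant condition number, which is better than our bound.
Its guarantee concerns one fixed matrix, and it does not provide a projection onto the box.

Chen, Peng and Wang \cite{CPW} solve QP problems with a graph Laplacian Hessian and nonnegativity constraints in randomized time $O(m\log^8n\log(1/\delta))$, where $m$ is the number of edges.
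Nearly linear complexity for such problems is thus already known.
Their method nests inexact accelerated iterations over a sequence of smaller nonlinear problems.
What Theorems~\ref{theo:main}, \ref{theo:face} and~\ref{theo:qp} add is that one fixed forest replaces the recursion and serves all faces, bounds and right-hand sides.
Our fast construction calls a Laplacian solver, so it is not a new proof that such solvers exist.
Theorem~\ref{theo:face} alone would not bound the number of outer iterations, which can grow under mesh refinement for primal-dual active set methods \cite{PH}.

Copying followed by weighted averaging is familiar from Neumann--Neumann and FETI methods \cite{TW}, and \eqref{eq:lift} is a case of the fictitious space framework \cite{Nep}.
Single trees that approximate the cuts of a graph are due to R\"acke \cite{Racke}.
Englert and R\"acke \cite{ER} treat oblivious routing in $\ell_p$-norms by convex combinations of many trees.
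Trees with several copies of each vertex have been used to approximate distances \cite{FL,HHZ}.

The outline of Section~\ref{sec:tree}, in which the boundary of each level is decomposed in turn and the levels are then intersected, follows the bottom-up construction of Li, Rao and Wang \cite{LRW} for cuts.
Here soft partitions take the place of cuts, and Lemmas~\ref{theo:poincare} and~\ref{theo:hardy} take the place of flow arguments.
Cuts of Schur complements were used to capture spectral information by Schild \cite{Schild}.
Deriving Hardy inequalities from sub- and supersolutions is a classical technique; see \cite{KPP} for graphs.

\section{Conclusion}
Every Stieltjes matrix can be lifted to a forest with at most $2n$ copies of the unknowns and a constant polylogarithmic in $n\kappa(A)$.
The lifting is computed once, preconditions every face, and keeps the box constraints.
It gives a global convergence rate that does not depend on the changes of the active set.
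In the worst case, the trade-off between the number of copies and the condition number is sharp up to logarithms when between $\sqrt n$ and $n$ copies are added.

The results are theoretical.
The constants in the proofs are large, and we have not carried out numerical experiments.
We do not know the smallest possible power of $K$, and we have not removed the dependence on $\log\kappa(A)$.
The proof relies on the sign pattern of the Hessian, and it covers other SPD matrices only through spectral equivalence.

\end{document}
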